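# Clipped Softmax Regression under the Dynamics Lens: Cycles, Universality, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Private training bounds the influence of each example by clipping its gradient. For binary logistic regression, clipped gradient descent is known to minimize a modified convex loss. For three or more classes the clipped field is known not to be a gradient, which leaves open whether the algorithm converges or optimizes anything. This paper shows that, in general, it does neither. For every number of classes $K\ge3$ and every clipping bound that can be active, clipped gradient descent on softmax regression can simulate any ordinary differential equation to any accuracy. With nine features it can cycle forever, even with vanishing step sizes. Finding an approximate fixed point of its projected version is PPAD-hard. The paper also shows that changing each clipping weight by a factor of at most $\sqrt2$ restores a convex objective, with a private guarantee independent of the dimension and of $K$.

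## 1 Introduction

A softmax layer trained by DP-SGD [1] is one of the simplest and most common private classifiers. Its loss is smooth and convex, so one may expect training to settle, perhaps at a point displaced by clipping.

Song et al. [17] confirmed this for two classes: the clipped gradient is the gradient of a Huberized convex loss. They also proved that the multi-class clipped field is not a gradient field, while noting that the algorithm might still minimize the risk in practice. Their theorem does not determine the dynamics, since many non-gradient fields converge and have easily computed zeros. *To the author's knowledge, it has remained open whether clipped gradient descent converges on multi-class softmax regression, and whether there is any function that it minimizes.*

Clipping also appears in the study of fairness. Tran, Dinh and Fioretto [18] explained the disparate impact of DP-SGD by splitting its effect on each group into a clipping term, driven by input norms, and a noise term, driven by the Hessian trace. Input norms play a similar role in the datasets built here. A group of small inputs is never clipped and fixes the operating point of the model. A group of large inputs is clipped there, and its Hessian is distorted in a controlled way.

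The results are as follows.

1. For all $K\ge3$, clipped gradient descent can follow any prescribed vector field (Theorem 2). The conditions on $K$ and on the clipping bound are sharp.
2. It can cycle forever, with training accuracy alternating between at most 1% and at least 99%. The cycle survives small sampling and privacy noise for an exponentially long time (Corollaries 1 and 2).
3. Computing an approximate fixed point of the projected algorithm is PPAD-hard (Theorem 3).
4. A slightly different clipping weight removes these effects (Theorem 4).

## 2 Related work

Three lines of work are relevant. The first studies the bias of clipping. Chen et al. [7] show that clipping can keep the iterates away from the optimum, and give guarantees under symmetry. Koloskova et al. [11] bound the resulting error tightly, and error feedback [10] removes it by changing the algorithm. In this literature, failure to converge means failure to reach the *unclipped* optimum. The present paper concerns convergence to any point.

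The second line studies the structure of the clipped field. The closest work is Song et al. [17], whose Theorem 5.3 is the non-gradient result above. Menon et al. [14] also relate clipping to Huberized losses. Altschuler and Talwar [2] note that clipped gradients generally fall outside their convex privacy analysis, and later analyses [8, 12] allow the clipped update to be expansive.

The third line shows that restricted classes of systems contain arbitrary dynamics. Examples are competing species [16], parabolic equations [15], and learning in games [3]. The strategy of placing the target dynamics on an attracting slow set is taken from [15, 16]. The finite-difference approximation in Lemma 3 is that of Leshno et al. [13]. What is new is that the clipped softmax field, in which only the data can be chosen, supplies the parts this strategy needs.

## 3 Preliminaries

Norms are Euclidean, or Frobenius for matrices. The clipping map is $\pi_C(g)=g\min(1,C/\|g\|)$. It is the projection onto a ball, and so is 1-Lipschitz.

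Privacy is measured by zero-concentrated differential privacy (zCDP) under replacement of one record. Answering $T$ adaptive queries of sensitivity $\Delta$ with noise $\mathcal N(0,\bar\sigma^2I)$ is $\rho$-zCDP for $\rho=T\Delta^2/(2\bar\sigma^2)$ [6].

## 4 Problem settings and goals

A dataset consists of $n$ pairs $(x_i,y_i)\in\mathbb R^d\times[K]$ with $\|x_i\|\le1$. Let $p(z)$ be the softmax of $z\in\mathbb R^K$. A model $\theta\in\mathbb R^{K\times d}$ has loss $\ell(\theta;x,y)=-\log p_y(\theta x)$, and
$$\nabla\ell=(p-e_y)x^\top,\qquad H=\nabla^2\ell=(\operatorname{diag}p-pp^\top)\otimes xx^\top$$
(see [5, 18]). Adding a constant to all logits has no effect. The columns of $\theta$, and of every perturbation, are therefore projected onto $V=\{z:\sum_jz_j=0\}$.

The *clipped field* is
$$G(\theta)=\frac1n\sum_i\pi_C\big(\nabla\ell(\theta;x_i,y_i)\big).$$
Since $0\preceq H\preceq I/2$, the field $G$ is $\frac12$-Lipschitz.

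**Definition 1.** A *$\gamma$-run* is a sequence $\theta_{t+1}=\theta_t-\eta_t(G(\theta_t)+\mathrm{err}_t)$ with $\eta_t\in(0,1]$, $\sum_t\eta_t=\infty$ and $\|\mathrm{err}_t\|\le\gamma$.

Clipped gradient descent is a $0$-run. Without clipping, all these step sizes give convergence whenever a minimizer exists. The goal is to determine what runs can do with clipping. Proofs are in Appendix A.

## 5 Warm up: what clipping does to the Hessian

Let $r_y(z)=(p(z)-e_y)/(1-p_y(z))$. Its entry $y$ is $-1$, and its other entries are the softmax of the wrong-class logits. Hence $r_y$ does not depend on $z_y$, and $1\le\|r_y\|\le\sqrt2$. Define
$$\psi_y(z)=\pi_C(p(z)-e_y),\qquad \hat\psi_y(z)=C\,r_y(z)/\|r_y(z)\|.$$

**Theorem 1.** *If $K=2$ or $C\ge\sqrt2$, then $G$ is the gradient of a convex function. For any $K$, a sample whose gradient $g$ has $\|g\|>C$ contributes $\hat\psi_y(\theta x)x^\top/\|x\|$. With $\hat g=g/\|g\|$, this contribution has Jacobian*
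$$\frac C{\|g\|}(I-\hat g\hat g^\top)H,\qquad\text{whose trace is }\ \frac C{\|g\|}\big(\operatorname{Tr}H-\hat g^\top H\hat g\big)\ge0 .$$

The binary case is due to [17], and the rest is a direct calculation. Clipping can destroy the symmetry of the Hessian, but it preserves the sign of the trace. Expansion in one direction must therefore be offset by contraction in others. The construction below reserves auxiliary directions for this purpose.

## 6 Universality of clipped gradient descent

Outside the two convex cases of Theorem 1, the dynamics can be arbitrary.

**Theorem 2.** *Fix $K\ge3$ and $0<C<\sqrt2$. Let $f:\mathbb R^m\to\mathbb R^m$ be continuous, let $R,R_0\ge1$, and let $\delta\in(0,1)$. There are a dataset with $d=2m+5$ features, a linear map $\Pi$ into $\mathbb R^m$, and numbers $h\in(0,\delta]$ and $\gamma,T_0>0$ with the following property.*

*Take any $\gamma$-run with $\|\theta_0\|\le R_0$. Put $s_t=\Pi\theta_t$, and let $t_*$ be the first $t$ with $\sum_{j<t}\eta_j\ge T_0$. Then $\|s_t\|\le\delta$ for $t\le t_*$. From $t_*$ on, for as long as $\|s_t\|\le R$,*
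$$s_{t+1}=s_t+h\eta_t\big(f(s_t)+\mathrm{err}'_t\big),\qquad\|\mathrm{err}'_t\|\le\delta .$$

After a burn-in, training thus performs Euler's method for $\dot s=f(s)$. One dataset works for all admissible step schedules and for the whole ball of initializations, including $\theta_0=0$.

**Corollary 1.** *Fix $K\ge3$, $0<C<\sqrt2$ and $R_0\ge1$. There are $\gamma>0$ and a dataset with nine features, whose unclipped loss has a unique minimizer, such that every $\gamma$-run with $\|\theta_0\|\le R_0$ satisfies:*

1. *it is bounded and does not converge;*
2. *$\|G(\theta_t)\|\ge\gamma$ for all large $t$;*
3. *its training accuracy is at least 99% infinitely often and at most 1% infinitely often.*

*Moreover, for no $\eta\in(0,1]$ is there a continuous function that strictly decreases under $\theta\mapsto\theta-\eta G(\theta)$ at every non-fixed point.*

The last statement excludes every continuous surrogate objective, whether or not it is convex and whether or not $G$ is its gradient.

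Now consider DP-SGD with constant step $\eta\le1$. Each step sums the clipped gradients of a fresh uniform batch of size $B$, adds $\mathcal N(0,C^2\sigma^2I)$, and divides by $B$.

**Corollary 2.** *Let $\bar\sigma^2=C^2/B+C^2\sigma^2/B^2$. With probability at least*
$$1-2KdT\exp\big(-\gamma^2/(8Kd\,\eta\bar\sigma^2)\big),$$
*the first $T$ iterates of DP-SGD lie within $\gamma/2$ of a $\gamma$-run with the same initialization.*

On the dataset of Corollary 1, DP-SGD therefore cycles for $\exp(\Omega(1/(\eta\bar\sigma^2)))$ steps once $\eta\bar\sigma^2$ is small.

## 7 Why are three classes enough?

Let $\bar z$ be the mean of $z_3,\dots,z_K$, and set $u(z)=z_2-\bar z$ and $w(z)=z_1-\bar z$. Split $V=V_0\oplus V_1$, where
$$V_0=\{z\in V:z_3=\dots=z_K\},\qquad V_1=\{z\in V:z_1=z_2=0\}.$$
Then $(u,w)$ are coordinates on $V_0$, and both vanish on $V_1$. Let $q(t)=e^t/(e^t+K-2)$.

**Lemma 1.** *For $z\in V_0$, the vector $\hat\psi_1(z)$ lies in $V_0$ and depends only on $t=u(z)$. Its coordinates $\alpha(t)=u(\hat\psi_1)$ and $\beta(t)=w(\hat\psi_1)$ are bounded and analytic, and*
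$$\alpha'(t)>0,\qquad\beta'(t)=q(t)\,\alpha'(t).$$
*On $V_1$, the derivative $D\hat\psi_1(z)$ is a positive multiple of the identity. The same holds for $\hat\psi_2$ with $u$ and $w$ exchanged.*

A clipped sample of label 1 thus responds to $u$ but not to $w$, yet it pushes both. The strength of this one-way coupling is $q(t)$, which depends on the sample's logits. With two classes there is only one coordinate, so no such coupling exists.

The dataset has three groups.

- The *anchor group* has small inputs and is never clipped. It pins five columns of $\theta$, which give the other samples prescribed logit offsets.
- The *damping group* has unit inputs and is clipped. It combines two values of $q$ so that $m$ directions become neutral, while all the others contract and carry the trace.
- The *program group* also has unit inputs and is clipped. On the neutral directions each of its samples acts as a neuron with freely chosen input and output weights. Together these neurons approximate $f$.

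## 8 Why can another solver not find the fixed point?

Some cycling systems, such as monotone games, have equilibria that other methods find quickly. Let $\mathrm{Proj}_\varrho$ be the projection onto the ball of radius $\varrho$. The *clipped fixed point problem* takes a rational dataset and numbers $\varrho$ and $1/\gamma$ written in unary. It asks for $\theta$ in the ball with
$$\|\theta-\mathrm{Proj}_\varrho(\theta-G(\theta))\|\le\gamma .$$
A solution exists by Brouwer's theorem. In the convex cases of Theorem 1, projected gradient descent finds one in polynomially many steps.

**Theorem 3.** *For every fixed $K\ge3$ and rational $C\in(0,\sqrt2)$, the clipped fixed point problem is PPAD-hard.*

The reduction is from Pure-Circuit, which is PPAD-complete [9]. An instance has $m$ nodes, each the output of exactly one gate. It asks for values in $\{0,1,\bot\}$ satisfying two kinds of gates.

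- **NOR** has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if some input is 1.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

## 9 Mitigation solution

Standard clipping multiplies a gradient by $\min\{1,C/(\|r_y\|(1-p_y)\|x\|)\}$. The proposed rule replaces $\|r_y\|$ by its upper bound, and multiplies by
$$\min\Big\{1,\ \frac{C}{\sqrt2\,(1-p_y)\|x\|}\Big\}.\tag{1}$$
This weight is between $1/\sqrt2$ and $1$ times the standard one, and equals it when $K=2$. For $x\ne0$ define
$$\tilde\ell(\theta;x,y)=\int_{-\infty}^{\Phi_y(\theta x)}\min\Big\{\frac1{1+e^{-t}},\frac C{\sqrt2\|x\|}\Big\}\,dt,\qquad\Phi_y(z)=\log\sum_{j\ne y}e^{z_j-z_y}.$$
Set $\tilde\ell=\ell$ for $x=0$, and let $\tilde{\mathcal L}$ be the average of $\tilde\ell$ over the dataset.

**Theorem 4.** *The gradient weighted by (1) equals $\nabla\tilde\ell$. The loss $\tilde\ell$ is convex, $C$-Lipschitz and $\frac12$-smooth, and $\operatorname{Tr}\nabla^2\tilde\ell\le\sqrt2C$ almost everywhere.*

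*Run full-batch gradient descent with rule (1) from $\theta_0=0$, with $\eta\le1$ and $\eta T=(R^2\rho n^2)^{1/3}/C$. Add Gaussian noise of variance $\bar\sigma^2=2C^2T/(\rho n^2)$ to each entry of the average gradient. This algorithm is $\rho$-zCDP, and the mean $\bar\theta$ of $\theta_1,\dots,\theta_T$ satisfies*
$$\mathbb E\,\tilde{\mathcal L}(\bar\theta)-\min_{\|\theta\|\le R}\tilde{\mathcal L}(\theta)\le2C\Big(\frac{R^4}{\rho n^2}\Big)^{1/3}.$$

This extends the Huberization result of [17] to any number of classes. Charging noise to the Hessian trace follows [18], and dimension-free rates of this kind appear in [4, 19]. The contribution here is a clipping rule under which that analysis applies.

## 10 Limitations and conclusions

Clipped gradient descent on softmax regression is convex optimization when $K=2$ or $C\ge\sqrt2$. In every other case it can follow arbitrary dynamics, and its projected fixed points are hard to compute.

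These are worst-case results. The datasets are highly unbalanced and the simulated motion is slow, so the theorems do not say that cycles are common in practice or that they raise the cross-entropy by much. Corollary 2 requires small effective noise. Theorem 3 uses a ball constraint and an inverse-polynomial tolerance. The smallest number of features that permits a cycle remains open.

## A Missing proofs

Constants in $O(\cdot)$ depend only on $K$ and $C$. A quantity is called *polynomial* if, for fixed $K$, $C$ and degree of $f$, it is bounded by a polynomial in $m$, $1/\delta$, the radii, and the largest absolute coefficient of $f$. These size bounds are needed only for Theorem 3.

### A.1 A single sample

**Proof of Theorem 1.** We have $\|g\|=(1-p_y)\|r_y\|\|x\|\le\sqrt2$, so nothing is clipped if $C\ge\sqrt2$. If $K=2$, then $\|r_y\|=\sqrt2$ and standard clipping is rule (1), so the first part of Theorem 4 applies. A clipped sample contributes $Cg/\|g\|$, which gives the stated value and Jacobian. Finally, $\hat g^\top H\hat g\le\operatorname{Tr}H$ because $H\succeq0$. ∎

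**Proof of Lemma 1.** Put $k=K-2$ and $q=q(t)$. Then
$$r=r_1(z)=\big(-1,\ q,\ \tfrac{1-q}k,\dots,\tfrac{1-q}k\big)\in V_0 .$$
Therefore
$$\|r\|^2=1+q^2+\tfrac{(1-q)^2}k,\qquad u(r)=q-\tfrac{1-q}k=\tfrac12\tfrac{d}{dq}\|r\|^2,\qquad w(r)=-1-\tfrac{1-q}k .$$
Differentiating $\alpha=Cu(r)/\|r\|$ and $\beta=Cw(r)/\|r\|$ gives
$$\frac{d\alpha}{dq}=C\,\frac{(1+1/k)\|r\|^2-u(r)^2}{\|r\|^3}=\frac{C(1+2/k)}{\|r\|^3},$$
$$\frac{d\beta}{dq}=C\,\frac{\|r\|^2/k-w(r)u(r)}{\|r\|^3}=\frac{Cq(1+2/k)}{\|r\|^3}.$$
Since $q'(t)>0$, the claims about $\alpha$ and $\beta$ follow.

In a direction $z'\in V_1$, the derivative of $r_1$ is $\frac{1-q}kz'$, which is orthogonal to $r$. Hence $D\hat\psi_1(z)z'=\frac{C(1-q)}{k\|r\|}z'$. Exchanging classes 1 and 2 gives the last claim. ∎

### A.2 The damping group

Fix $q_*\in(0,1)$ with $1+q_*^2>C^2$. Because $p_1(z)\le e^{w(z)}$, there is a constant $L_0$ such that
$$(r_1(z))_2\ge q_*\ \text{ and }\ w(z)\le-L_0\quad\Longrightarrow\quad\psi_1(z)=\hat\psi_1(z).\tag{2}$$
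The symmetric statement holds for label 2.

Fix rationals $t_1\ne t_2$ with $q_i:=q(t_i)>q_*$. For $i=1,2$ define offsets $b_i,b_{i+2}\in V_0$ by
$$(u,w)(b_i)=(t_i,-L),\qquad(u,w)(b_{i+2})=(-L,t_i),$$
where $L\ge L_0+1$ is chosen later. Let $\xi_i=(1-q_i,1+q_i)^\top$ and $S=\operatorname{diag}(1,-1)$. On matrices $Z\in V^2$, that is, with two columns in $V$, define
$$JZ=\sum_{i=1}^2\frac1{\alpha'(t_i)}\Big[D\hat\psi_1(b_i)\,Z\,\xi_i\xi_i^\top+D\hat\psi_2(b_{i+2})\,Z\,(S\xi_i)(S\xi_i)^\top\Big].\tag{3}$$
This map does not depend on $L$.

Let $U,W\in\mathbb R^2$ list the $u$- and $w$-coordinates of the columns of $Z$. Define
$$\Gamma Z=(U_1-U_2)+(W_1+W_2),\qquad c=\sum_i(1-q_i^2)\xi_i,\qquad c^\perp=\frac{(c_2,-c_1)^\top}{c_1+c_2}.$$
Both entries of $c$ are positive. Let $E\in V_0^2$ have coordinates $U=c^\perp/2$ and $W=Sc^\perp/2$.

**Lemma 2.** *We have $\Gamma J=0$, $JE=0$ and $\Gamma E=1$. All eigenvalues of $J$ on $\ker\Gamma$ have positive real part.*

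*Proof.* By Lemma 1, $J$ preserves $V_0^2$ and $V_1^2$. On $V_1^2$ it is right multiplication by a positive definite matrix, since $\xi_1,\xi_2$ are independent.

Put $P=\sum_i\xi_i\xi_i^\top$ and $Q=\sum_iq_i\xi_i\xi_i^\top$. On $V_0^2$, Lemma 1 gives
$$(U,W)\mapsto(PU+SQSW,\ QU+SPSW).$$
Thus $J$ acts on $U\pm SW$ by the matrices $P\pm SQ$.

Since $(I+q_iS)\xi_i=(1-q_i^2)(1,1)^\top$, we get $P+SQ=(1,1)^\top c^\top$. Its eigenvalues are $0$ and $c_1+c_2>0$. Its left and right null vectors are $(1,-1)$ and $c^\perp$, whose product is 1. These correspond to $\Gamma$ and $E$.

Next, $P-SQ=\sum_i\big((1-q_i)^2,(1+q_i)^2\big)^\top\xi_i^\top$ has positive trace. Its determinant is $(a^2-a'^2)(a-a')$, where $a=(1-q_1)(1+q_2)$ and $a'=(1-q_2)(1+q_1)$ are distinct and positive. The determinant is therefore positive, and both eigenvalues have positive real part.

So $0$ is a simple eigenvalue of $J$, and the remaining eigenvalues are those on $\ker\Gamma$. ∎

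From now on $Z\in V^{2m}$ consists of $m$ such blocks. Acting blockwise gives maps $J$, $\Gamma:V^{2m}\to\mathbb R^m$ and $E:\mathbb R^m\to V^{2m}$. Write
$$Z=Es+v,\qquad s=\Gamma Z,\qquad v\in\ker\Gamma,$$
so that $JZ=Jv$.

Apply Lyapunov's theorem to one block and sum over blocks. This gives an inner product $\langle\cdot,\cdot\rangle_*$ on $\ker\Gamma$ and constants $\lambda_0,h_0>0$, with $\lambda_0h_0\le1$, such that
$$\langle v,Jv\rangle_*\ge2\lambda_0\|v\|_*^2,\qquad\|(I-aJ)v\|_*\le(1-\lambda_0a)\|v\|_*\quad(0\le a\le h_0).\tag{4}$$
These constants, the operator norms of $\Gamma$ and $E$, and the equivalence constants between $\|\cdot\|_*$ and $\|\cdot\|$ do not depend on $m$.

### A.3 The program group

An *offset sample* has a weight $\omega>0$, an index $j\in[5]$, a label $y$ and a vector $\xi\in\mathbb R^{2m}$. Its field is $\omega\,\psi_y(b_j+Z\xi)\,\xi^\top$. The offset $b_5$ is defined in the next proof.

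**Lemma 3.** *Let $f$ be a polynomial map, $\bar R\ge1$ and $\delta\in(0,1)$. There are offsets, a number $A\ge1$, and a list of offset samples whose total field $F$ satisfies*
$$\|F(Z)-\Lambda JZ-N(Z)\|\le\delta\quad\text{for }\|Z\|\le\bar R,\qquad\text{where }\Lambda=A^2/\delta .$$
*Here $N$ is $A$-Lipschitz and bounded by $A$, and*
$$\|\Gamma N(Es)+f(s)\|\le\delta\quad\text{for }\|s\|\le\|\Gamma\|_{\rm op}\bar R .$$
*The length of the list, its weights and vectors, the offsets and $A$ are polynomial.*

*Proof.* Let $M$ be the degree of $f$, and put $\varphi=(c_1-c_2)\alpha+(c_1+c_2)\beta$. This function is bounded and analytic. It is not constant, because $\varphi'=\alpha'\cdot(c_1-c_2+q(c_1+c_2))$. It is therefore not a polynomial, and each of its derivatives has isolated zeros. Choose a rational $t_0$ with $q(t_0)>q_*$ and $\varphi^{(j)}(t_0)\ne0$ for $0\le j\le M$. Define $b_5\in V_0$ by $(u,w)(b_5)=(t_0,-L)$.

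*Approximating $f$.* By polarization, a monomial of degree $j$ is a combination of $2^j$ powers $\langle a,s\rangle^j$ with $\|a\|\le j$. For real $\tau$ with $|j\nu\tau|\le1$, the mean value theorem for finite differences gives
$$\Big|\tau^j-\frac1{\nu^j\varphi^{(j)}(t_0)}\sum_{i=0}^j(-1)^{j-i}\binom ji\varphi(t_0+i\nu\tau)\Big|\le C_M\,\nu|\tau|^{j+1},$$
where $C_M$ depends only on $K,C,M$.

Substituting $\tau=\langle a,s\rangle$ produces vectors $a_l,o_l\in\mathbb R^m$ with $\|a_l\|\le M^2\nu$. Their number is polynomial and independent of $\nu$. For a small inverse-polynomial $\nu$, the following hold on the stated ball of $s$:
$$\Big\|f(s)-\sum_lo_l\,\varphi(t_0+\langle a_l,s\rangle)\Big\|\le\frac\delta2,\qquad4\sup|\alpha|\sum_l\|a_l\|\le\frac\delta2,\qquad q(t_0+\langle a_l,s\rangle)\ge q_* .$$

*Program samples.* For each $l$ take a sample of weight 1, index 5 and label 1. The $i$-th block of its vector $\xi^l$ is $a_{l,i}(2,-2)^\top-o_{l,i}\,c$. Let $N$ be the total field of these samples. Since $\psi_1$ is bounded by 2 and is 1-Lipschitz, we may take $A=1+\sum_l(2\|\xi^l\|+\|\xi^l\|^2)$.

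At $Z=Es$ we have $Z\xi^l\in V_0$ and $u(Z\xi^l)=\langle a_l,s\rangle$. The coordinate $w(Z\xi^l)$ is polynomially bounded, so a polynomial $L$ makes (2) applicable to all these samples. Lemma 1 and the definition of $\Gamma$ then give
$$\Gamma N(Es)=\sum_l\big[4\alpha(t_0+\langle a_l,s\rangle)\,a_l-\varphi(t_0+\langle a_l,s\rangle)\,o_l\big].$$
This is within $\delta$ of $-f(s)$.

*Damping samples.* Consider one block and one of the four terms of (3), with label $y$, offset $b_j$, vector $\xi$ and coefficient $1/\alpha'(t_i)$. Take two samples with vectors $\pm\nu'\xi$ in that block, each of weight $\Lambda/(2\alpha'(t_i)\nu'^2)$.

If $\nu'\bar R$ is below a constant, (2) gives $\psi_y=\hat\psi_y$ at their logits. The function $\hat\psi_y$ has bounded second derivatives. The constant terms of the pair cancel, so their joint field is
$$\frac\Lambda{\alpha'(t_i)}D\hat\psi_y(b_j)Z\xi\xi^\top+O(\Lambda\nu'\bar R^2).$$
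Summing over terms and blocks gives $\Lambda JZ+O(m\Lambda\nu'\bar R^2)$. Choose $\nu'$ so that the error is at most $\delta$. ∎

### A.4 The anchor group

Write $\theta=(Y,\Theta)$, where $Y$ consists of the first five columns, and let $b=(b_1,\dots,b_5)$. For the list of Lemma 3 put $\Omega=1+\sum\omega$ and $X=1+\max\|\xi\|$. Define
$$\chi=\min\Big\{\frac C2,\frac1{R_0+2\|b\|+1}\Big\},\qquad\mu=\frac{\chi^2}{10e^2K},\qquad\delta_1=\frac\delta{\Omega X},\qquad\varepsilon=\frac{\mu\delta_1}{12},$$
and $T_0=\mu^{-1}\log\big(2(R_0+\|b\|)/\delta_1\big)$.

Choose a polynomial integer $1/\kappa$ so large that, with $h=\varepsilon\kappa^2/\Omega$,
$$\kappa(X+2\|b\|+2)\le1,\quad\kappa^2X^2\|b\|\le\delta_1,\quad\kappa\big(R_0+3\varepsilon(T_0+1)\big)\le\frac\delta A,\quad h\Lambda\le h_0.\tag{5}$$
Put $\gamma_0=\min\{\varepsilon,\delta h/\kappa\}$ and $Z=\kappa\Theta$. Form the following weighted dataset.

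- For each $j\in[5]$ and $y\in[K]$, the anchor $(\chi e_j,y)$ has weight $p_y(\chi b_j)/10$.
- Each offset sample $(\omega,j,y,\xi)$ becomes the unit input $x=(\sqrt{1-\kappa^2\|\xi\|^2}\,e_j,\ \kappa\xi)$, with label $y$ and weight $\varepsilon\omega/\Omega$.
- The remaining weight is placed on $x=0$.

Let $G^\circ$ be its clipped field, and let $G^\circ_\Theta$ be the last $2m$ columns of $G^\circ$.

**Lemma 4.** *(a) For all $\theta$, $\|G^\circ(\theta)-(g(Y),0)\|\le2\varepsilon$. Here $g$ is the gradient of a convex $\frac12$-smooth function that is minimized at $b$ and is $\mu$-strongly convex on $\|Y-b\|\le R_0+\|b\|+1$.*

*(b) If $\|Y-b\|\le\delta_1$, then $\|(\kappa/h)G^\circ_\Theta(\theta)-F(Z)\|\le\delta$.*

*Proof.* (a) Anchors are never clipped, as $\sqrt2\chi\le C$. Column $j$ of their field $g$ is $\frac\chi{10}(p(\chi Y_j)-p(\chi b_j))$. On the stated ball $\|\chi Y_j\|\le1$, so every class has probability at least $e^{-2}/K$. For $z\in V$,
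$$z^\top(\operatorname{diag}p-pp^\top)z=\min_a\sum_ip_i(z_i-a)^2\ge\|z\|^2\min_ip_i .$$
This gives the modulus $\mu$. The other nonzero inputs have total weight at most $\varepsilon$, and clipped gradients of norm at most 2.

(b) We have $(\kappa/h)G^\circ_\Theta=\sum\omega\,\psi_y(\theta x)\xi^\top$. For each sample,
$$\|\theta x-b_j-Z\xi\|\le\|Y-b\|+\kappa^2X^2\|b\|\le2\delta_1 .$$
As $\psi_y$ is $\frac12$-Lipschitz, the total error is at most $\Omega X\delta_1=\delta$. ∎

*Removing the weights.* Replace each weight $a$ by $\lfloor na\rfloor$ copies of its point, and fill up with $x=0$. For a large polynomial $n$, every point keeps a copy, and the resulting field satisfies $\|G-G^\circ\|\le\gamma_0/4$ everywhere.

### A.5 Universality and cycles

**Proof of Theorem 2.** It suffices to obtain errors $O(\delta)$ and then rescale $\delta$. By Weierstrass's theorem we may assume that $f$ is a polynomial. Use the construction above, with $\bar R$ a sufficiently large constant multiple of $R$. Set $\Pi\theta=\kappa\Gamma\Theta$ and $\gamma=\gamma_0/2$. Every $\gamma$-run for $G$ is a $\gamma_0$-run for $G^\circ$.

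*Burn-in.* Inside the ball of Lemma 4(a),
$$\|Y_{t+1}-b\|\le(1-\mu\eta_t)\|Y_t-b\|+3\varepsilon\eta_t .$$
By induction the iterates stay in that ball, and
$$\|Y_t-b\|\le(R_0+\|b\|)\exp\Big(-\mu\sum_{j<t}\eta_j\Big)+\frac{\delta_1}4 .$$
So $\|Y_t-b\|\le\delta_1$ for all $t\ge t_*$. Each step moves $\Theta$ by at most $3\varepsilon\eta_t$. Hence (5) gives $\|Z_t\|\le\delta/A$ for $t\le t_*$.

*After the burn-in.* If $t\ge t_*$ and $\|Z_t\|\le\bar R$, Lemmas 3 and 4(b) give
$$Z_{t+1}=Z_t-h\eta_t\big(\Lambda Jv_t+N(Z_t)+\Delta_t\big),\qquad\|\Delta_t\|\le3\delta.\tag{6}$$
Applying $I-E\Gamma$ and using (4),
$$\|v_{t+1}\|_*\le(1-\lambda_0h\eta_t\Lambda)\|v_t\|_*+h\eta_t\,O(A)\le\max\{\|v_t\|_*,\ O(A/\Lambda)\}.$$
Since $A/\Lambda=\delta/A$, the bound
$$\|Z_t-Es_t\|=\|v_t\|=O(\delta/A)\tag{7}$$
propagates with a constant independent of $t$. While $\|s_t\|\le R$, it implies $\|Z_t\|=O(R)\le\bar R$, so the induction continues.

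Finally apply $\Gamma$ to (6). The term containing $J$ vanishes. By (7) and Lemma 3,
$$\Gamma N(Z_t)=\Gamma N(Es_t)+O(\delta)=-f(s_t)+O(\delta).$$
This is the claimed recursion. ∎

**Proof of Corollary 1.** Let $m=2$, $R=3$ and $z=s-(0,1)$. Apply Theorem 2, with a small constant $\delta$, to
$$f(s)=(1-\|z\|^2)z+(-z_2,z_1).$$
Add $99n$ copies of the point $(\epsilon_0e_7,1)$. The new field is $G/100+O(\epsilon_0)$. For small $\epsilon_0$ and a smaller $\gamma$, every $\gamma$-run on the new dataset is an admissible run on the old one with steps $\eta_t/100$. Write $a_t=h\eta_t/100\le\delta$.

At time $t_*$ we have $\|z_t\|=1+O(\delta)$. While $\frac12\le\|z_t\|^2\le\frac32$,
$$\|z_{t+1}\|^2=\|z_t\|^2+a_t\big(2\|z_t\|^2(1-\|z_t\|^2)+O(\delta)\big).$$
Each change is $O(\delta)$. It is positive when $\|z_t\|^2\le\frac34$ and negative when $\|z_t\|^2\ge\frac54$, so the annulus is invariant. There the angle of $z_t$ increases by $a_t(1+O(\delta))$ per step, and $\sum_ta_t=\infty$. Hence the first coordinate $s_{t,1}$ exceeds $\frac12$ infinitely often and is below $-\frac12$ infinitely often. Together with (7) and the bound on $Y_t$, this proves item 1.

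On the annulus $\|s_{t+1}-s_t\|\ge a_t/2$. So the new field has norm at least $h/(200\|\Pi\|_{\rm op})-\gamma$, which gives item 2 for small $\gamma$.

The logits of the added points are a positive multiple of the second column of $Z_t$. By (7), that column is within $O(\delta)$ of the vector in $V_0$ with
$$w=-u=\frac{c_1\,s_{t,1}}{2(c_1+c_2)}.$$
These points are thus assigned class 1 when $s_{t,1}\ge\frac12$, and class 2 when $s_{t,1}\le-\frac12$. This proves item 3.

The inputs span $\mathbb R^9$, so the unclipped loss is strictly convex on $V^9$. It is also coercive. The anchors carry every label, which controls $Y$. The damping samples of label 1 come in pairs $\pm\xi$ spanning $\mathbb R^4$, which then controls $\Theta$. So the loss has a unique minimizer.

Lastly, the closure of a tail of a constant-step $0$-run is compact and contains no fixed point. A continuous, strictly decreasing function would fall by a uniform amount at each step on this set. It is also bounded there, which is a contradiction. ∎

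**Proof of Corollary 2.** Write the update as $\theta_{t+1}=\theta_t-\eta(G(\theta_t)+\zeta_t)$. Before projection onto $V^d$, which only reduces norms, each entry of $\zeta_t$ is conditionally centered and sub-Gaussian with variance proxy $\bar\sigma^2$. This follows from Hoeffding's bound, with or without replacement.

Let $\Xi_0=0$ and $\Xi_{t+1}=(1-\eta)\Xi_t+\eta\zeta_t$. The entries of $\Xi_t$ have variance proxy at most $\eta^2\bar\sigma^2\sum_j(1-\eta)^{2j}\le\eta\bar\sigma^2$. A union bound gives $\|\Xi_t\|\le\gamma/2$ for all $t\le T$, with the stated probability.

The sequence $\tilde\theta_t=\theta_t+\Xi_t$ satisfies $\tilde\theta_{t+1}=\tilde\theta_t-\eta(G(\theta_t)+\Xi_t)$. On the event above,
$$\|G(\theta_t)+\Xi_t-G(\tilde\theta_t)\|\le\tfrac32\|\Xi_t\|\le\gamma .$$
So $\tilde\theta_0,\dots,\tilde\theta_T$ is the start of a $\gamma$-run. ∎

### A.6 Hardness

**Proof of Theorem 3.** *Encoding the circuit.* Let $\mathrm{ramp}_{a,a'}$ equal 0 below $a$, equal 1 above $a'$, and be linear in between. Assign a function $g_i(s)$ to each node $i$ as follows.

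- The output of a NOR gate with inputs $j,k$ gets $1-\mathrm{ramp}_{0.1,0.9}(\max(s_j,s_k))$.
- The outputs of a PURIFY gate with input $j$ get $\mathrm{ramp}_{0.1,0.5}(s_j)$ and $\mathrm{ramp}_{0.5,0.9}(s_j)$.

Read $s_i\le0.1$ as 0, read $s_i\ge0.9$ as 1, and read all other values as $\bot$. If $|s_i-g_i(s)|\le0.1$ for all $i$, this assignment satisfies every gate.

Fix polynomials approximating these three functions within $0.02$ on $[-3,3]^2$, and let $P_i$ be the one for node $i$. Fix an odd $M$ such that $(3/4)^M\le0.02$, and such that each of the three polynomials is at most $(a/2)^M$ in absolute value on $[-a,a]^2$ for every $a\ge3$. Define
$$f_i(s)=P_i(s)-s_i-(s_i/2)^M .$$
The degree and coefficients of $f$ are bounded by absolute constants. Treating $\|s\|_\infty\le3$ and $\|s\|_\infty\ge3$ separately gives
$$|s_i|=\|s\|_\infty\ge\tfrac32\quad\Longrightarrow\quad\operatorname{sign}(s_i)f_i(s)\le-0.4.\tag{8}$$

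*The instance.* Apply Sections A.3 and A.4 to $f$, with $R_0=1$, a small constant $\delta$, and $\bar R$ a large constant integer multiple of $m$. Set $\varrho=\bar R/\kappa$, and take an inverse-polynomial tolerance $\gamma\le\gamma_0/4$.

All sizes are polynomial, and all numbers are obtained from rationals by elementary functions. On the ball, a clipped gradient is $(\sqrt2+\varrho/2)$-Lipschitz in $x$. We can therefore round the inputs to rationals of norm at most 1, in polynomial time, while keeping $\|G-G^\circ\|\le\gamma_0/2$ on the ball.

*Locating the anchor columns.* Given a solution $\hat\theta$, put $\theta=\mathrm{Proj}_\varrho(\hat\theta-G(\hat\theta))$. Then $\hat\theta-G(\hat\theta)-\theta=\lambda\theta$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|\theta\|=\varrho$. Since $G$ is $\frac12$-Lipschitz,
$$\|G^\circ(\theta)+\lambda\theta\|\le\gamma_0,\qquad\text{and so}\qquad\|(g(Y),0)+\lambda\theta\|\le3\varepsilon.\tag{9}$$

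Suppose $\lambda>0$, and take the inner product of the last vector with $\theta-(b,0)$. We have $\langle g(Y),Y-b\rangle\ge0$, and $\varrho\ge2\|b\|+2$ by (5). This gives $\lambda\varrho^2/2\le3\varepsilon\cdot3\varrho/2$, that is, $\lambda\varrho\le9\varepsilon$.

In either case, $\|g(Y)\|\le12\varepsilon=\mu\delta_1$. Lemma 4(a) implies $\|g(Y)\|\ge\mu\min\{\|Y-b\|,1\}$. As $\delta_1<1$, we get $\|Y-b\|\le\delta_1$. In particular $\|Y\|\le\varrho/2$, so $\lambda>0$ forces $\|Z\|\ge\bar R/2$.

*Decoding.* We have $\|Z\|\le\bar R$. Multiply the $\Theta$-part of the first inequality in (9) by $\kappa/h$, and put $\lambda'=\lambda/h$. Lemmas 3 and 4(b) give
$$\|\Lambda Jv+N(Z)+\lambda'Z\|\le3\delta .$$
Applying $I-E\Gamma$ yields $\|(\Lambda J+\lambda'I)v\|=O(A)$. By the first inequality in (4), $\|v\|=O(\delta/A)$. Applying $\Gamma$ then yields
$$\|f(s)-\lambda's\|=O(\delta)\le0.02 .$$

By (8), $\|s\|_\infty<\frac32$. Thus $\|Z\|=O(\sqrt m)<\bar R/2$, and so $\lambda=0$. It follows that $|s_i-g_i(s)|\le0.06$ for all $i$.

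The computable vector $\kappa\Gamma\hat\Theta$ differs from $s$ by $O(\delta)$, and the ramps are $2.5$-Lipschitz. For small $\delta$ this vector meets the tolerance $0.1$, and so decodes to a solution of the circuit. ∎

### A.7 The modified rule

**Proof of Theorem 4.** *The loss.* Let $a=C/(\sqrt2\|x\|)$. We have $\nabla\Phi_y=r_y$ and $1-p_y=1/(1+e^{-\Phi_y})$. Hence
$$\nabla\tilde\ell=\min\{1-p_y,a\}\,r_yx^\top .$$
This is the gradient weighted by (1), and its norm is at most $C$. The loss is a nondecreasing convex function of the convex function $\Phi_y(\theta x)$, so it is convex.

Where $1-p_y<a$, its Hessian is $H$, with trace
$$\|x\|^2(1-\|p\|^2)\le2(1-p_y)\|x\|^2\le\sqrt2C .$$
Where $1-p_y>a$, its Hessian is $a\,\nabla^2\Phi_y\otimes xx^\top$, with trace at most $a\|x\|^2\le\sqrt2C$. Both Hessians have operator norm at most $\frac12$. The gradient is continuous across the null set separating the two regions, so $\tilde\ell$ is $\frac12$-smooth.

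*Privacy.* The average gradient has sensitivity $2C/n$, so the claim follows from Section 3.

*Utility.* Put $\tau=\sqrt2C$, $g_t=\nabla\tilde{\mathcal L}(\theta_t)$ and $H_t=\nabla^2\tilde{\mathcal L}(\theta_t)$. Write $\theta_{t+1}=\theta_t-\eta g_t+\zeta_t$, where $\zeta_t\sim\mathcal N(0,\eta^2\bar\sigma^2I)$. By the heat equation, this noise raises the expected loss by at most $\tau\eta^2\bar\sigma^2/2$. With smoothness,
$$\mathbb E\tilde{\mathcal L}(\theta_{t+1})\le\mathbb E\tilde{\mathcal L}(\theta_t)-\tfrac\eta2\mathbb E\|g_t\|^2+\tfrac12\tau\eta^2\bar\sigma^2.\tag{10}$$

Let $\phi_t=\theta_t-\sum_{j<t}\zeta_j$, so that $\phi_{t+1}=\phi_t-\eta g_t$. For any $\theta^*$, convexity gives
$$\tilde{\mathcal L}(\theta_t)-\tilde{\mathcal L}(\theta^*)\le\frac{\|\phi_t-\theta^*\|^2-\|\phi_{t+1}-\theta^*\|^2}{2\eta}+\frac\eta2\|g_t\|^2+\sum_{j<t}\langle g_t,\zeta_j\rangle.\tag{11}$$

The vector $g_t$ is a Lipschitz function of $\zeta_j$. The iterates after time 0 have densities, so their Hessians exist almost surely. Gaussian integration by parts yields
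$$\mathbb E\langle g_t,\zeta_j\rangle=\eta^2\bar\sigma^2\,\mathbb E\operatorname{Tr}\big[H_t(I-\eta H_{t-1})\cdots(I-\eta H_{j+1})\big]\le\tau\eta^2\bar\sigma^2 ,$$
because $H_t\succeq0$ and every other factor has operator norm at most 1.

Add (10) to the expectation of (11), average over $0\le t<T$, and use Jensen's inequality. For $\|\theta^*\|\le R$,
$$\mathbb E\tilde{\mathcal L}(\bar\theta)-\tilde{\mathcal L}(\theta^*)\le\frac{R^2}{2\eta T}+\frac{\tau\eta^2\bar\sigma^2T}2=\Big(\frac12+\sqrt2\Big)C\Big(\frac{R^4}{\rho n^2}\Big)^{1/3}.$$
Since $\frac12+\sqrt2<2$, the bound follows. ∎
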